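\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{Near-Optimal Quadratic Finite-Sum Minimization\\ with Adaptive Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated variance-reduced methods minimize a $\mu$-strongly convex average of $n$ convex quadratics on $\R^d$ with $\tilde O(n+\sqrt{n\bar L/\mu})$ component gradients, where $\bar L$ is the average smoothness. The conjugate gradient method needs $O(nd)$, whatever the conditioning. The first bound is known to be optimal only in very high dimension or for restricted classes of methods, which leaves open the complexity in a given dimension. We determine it, up to logarithmic factors, for every $n$ and $d$ and for all bounds $\lambda_1\ge\dots\ge\lambda_d$ on the Hessian eigenvalues. With $\lambda_{d+1}=0$, it equals
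\[
n+\min\Big\{\sqrt{n\bar L/\mu},\ \min_{0\le k\le d}\big(k+n\sqrt{\lambda_{k+1}/\mu}\big)\Big\}.
\]
In particular, $\tilde O(n+d)$ gradients always suffice, and the hidden factors do not involve the condition number. The algorithm builds on the idea of \citet{Zhao2023} of learning how to sample from observed gradient differences. It learns a metric together with the sampling distribution. The lower bound holds for all randomized algorithms. We also show that every method that fixes its sampling in advance needs $\Omega(nd)$ gradients, even if it knows the smoothness constants.
\end{abstract}

\section{Introduction}
Consider the quadratic finite-sum problem
\begin{equation}\label{eq:obj}
\min_{x\in\R^d}F(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac12x^\top A_ix-b_i^\top x,
\end{equation}
where each $A_i$ is positive semidefinite and $F$ is $\mu$-strongly convex (Assumptions~\ref{as:cvx} and~\ref{as:sc} in Section~\ref{sec:analysis}). An algorithm sees the problem only through \emph{queries}: it names a pair $(i,x)$ and receives $\nabla f_i(x)$. Problem~\eqref{eq:obj} covers least squares with the data divided into $n$ batches, and the Newton step of any twice differentiable convex finite sum. The matrices $A_i$ may have any rank. We write $L_i=\lambda_{\max}(A_i)$ and $\bar L=\frac1n\sum_iL_i$, and we denote the eigenvalues of $H=\nabla^2F$ by $\lambda_1\ge\dots\ge\lambda_d$.

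Two families of methods compete on this problem. Katyusha and L-Katyusha use $\tilde O(n+\sqrt{n\bar L/\mu})$ queries when they sample from the distribution $p_i^{IS}\propto L_i$ \citep{AllenZhu2017,Kovalev2020,Qian2021}. This bound exploits the sum, but it gains nothing from a small dimension or a decaying spectrum. The conjugate gradient method (CG) ends after $d$ iterations, and for every $k$ it needs only $k+\tilde O(\sqrt{\lambda_{k+1}/\mu})$ of them \citep{Axelsson1986}. However, each iteration costs $n$ queries. When $n=d$ and the problem is badly conditioned, neither guarantee is better than $d^2$.

The available lower bounds do not say whether this can be improved. \citet{Woodworth2016} proved that the Katyusha rate is optimal, using non-quadratic components in a dimension far larger than the rate itself. \citet{Arjevani2016} drew attention to the reliance of finite-sum lower bounds on high dimension. They obtained dimension-free bounds, but for a class of oblivious methods such as SAG, SAGA and SVRG. For unrestricted algorithms, \citet{Braverman2020} settled the dependence on $d$ when $n=1$. To our knowledge, the dimension-dependent complexity of~\eqref{eq:obj} for general $n$ has remained open.

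We resolve this question with adaptive sampling. \citet{Zhao2023} observed that the gradient differences in a variance-reduced estimator can serve as feedback from which to learn how to sample. Their aim was to recover the rate of $\mathbf p^{IS}$ without knowing the constants $L_i$. We use such feedback to change the constants themselves. A component that reports large curvature is queried again, and the curvature it reveals is moved into a metric shared by all components. The total number of these moves turns out to be nearly linear in the number of large eigenvalues of $H$, however large those eigenvalues are.

\textbf{Contributions.} Put $\lambda_j=0$ for $j>d$, and let
\begin{equation}\label{eq:Q}
Q(\bar L,\lambda):=n+\min\Big\{\sqrt{n\bar L/\mu},\ \min_{0\le k\le d}\big(k+n\sqrt{\lambda_{k+1}/\mu}\big)\Big\}.
\end{equation}
We give an algorithm that knows only $\mu$ and reaches relative accuracy $\epsilon$ with $O(Q\log(2n)\log(2nd/\epsilon))$ queries (Theorem~\ref{thm:upper}). We prove that every randomized algorithm needs $\Omega(Q)$ queries at constant accuracy, for all values of the parameters (Theorem~\ref{thm:lower}). Since $Q\le n+d$, the cost of ill-conditioned problems falls from $nd$ to $\tilde O(n+d)$. It returns to $\Omega(nd)$ if the sampling is not adaptive or if the components may be nonconvex (Theorem~\ref{thm:sep}). Finally, we approximate the entire Hessian with $\tilde O(n+d)$ queries (Theorem~\ref{thm:hess}) and apply our solver to self-concordant sums (Corollary~\ref{cor:sc}).

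\textbf{Related work.} The closest algorithms combine variance reduction with a preconditioner. \citet{Gonen2016} compute a rank-$k$ preconditioner by block Lanczos iteration, which costs $\tilde O(nk)$ queries in our model. \citet{Frangella2024} build preconditioners from subsampled Hessians, and the sample size they need depends on how dissimilar the components are. Leverage-score sampling removes that dependence \citep{Cohen2015,Xu2016}, but it reads the rows of a factorization $A_i=B_i^\top B_i$. A gradient oracle supplies no such rows, and recovering one $A_i$ can take $d$ queries. Incremental quasi-Newton methods \citep{Mokhtari2018} keep a model of each $A_i$. \citet{Dong2022} obtain a condition-free bound of $\tilde O(\sum_id_i)$ for convex components that depend on $d_i$ known coordinates. For dense components this is again $\tilde O(nd)$.

Several of our tools are borrowed. The update of the metric is a symmetric rank-one update in a greedily chosen direction, as in \citet{Rodomanov2021}. Counting updates through a determinant is familiar from online row sampling \citep{Cohen2016}, and bounding leverage through exchangeability appears in \citet{Cohen2015}. The lower bounds adapt the Wishart argument of \citet{Braverman2020}. From \citet{Zhao2023} we take the principle of controlling the effective variance through feedback, though not their mirror-descent learner. The new steps are to require only that the metric dominate each \emph{single} component, and to count the updates needed for this without any reference to the condition number.

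\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $H_i=A_i/n$, so that $H=\sum_iH_i$. The Loewner order is $\preceq$, and $\|x\|_P^2=x^\top Px$. Eigenvalues are listed in nonincreasing order. The minimizer of $F$ is $x^\star$. The symbol $\tilde O$ hides powers of $\log(nd/\epsilon)$. Arithmetic is exact.

\textbf{Organization of the paper.} Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:analysis} states the upper and lower bounds, and Section~\ref{sec:ext} gives two extensions. Section~\ref{sec:concl} lists the questions that remain. The proofs are in the appendix.

\section{L-Katyusha with an adaptive metric sampler}\label{sec:alg}
Given a control variate $w$ and a sampling distribution $\mathbf p$, L-Katyusha draws $i\sim\mathbf p$ and estimates $\nabla F(x)$ by $(np_i)^{-1}(\nabla f_i(x)-\nabla f_i(w))+\nabla F(w)$. Suppose that it is run in the variable $y=P^{1/2}x$ for some $P\succ0$. The effective variance of \citet{Zhao2023} then becomes
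\[
V_e(\mathbf p,P)=\frac1{n^2}\sum_{i=1}^n\frac1{p_i}\|\nabla f_i(x)-\nabla f_i(w)\|_{P^{-1}}^2=\sum_{i=1}^n\frac1{p_i}\|H_i(x-w)\|^2_{P^{-1}}.
\]
If $H_i\preceq\ell_iP$ and $p_i\propto\ell_i$, then $V_e\le(\sum_i\ell_i)\|x-w\|_H^2$. A larger $P$ lowers the variance but weakens the strong convexity in $y$. For a parameter $\tau>0$, we therefore look for $P$ with
\begin{equation}\label{eq:goal}
H_i\preceq3P\quad\text{for every }i\in[n],\qquad P\preceq H+\tau I.
\end{equation}
Such a matrix may underestimate $H$ by a factor of order $n$. Variance reduction absorbs this loss, because a condition number of order $n$ costs only $O(n)$ queries per halving of the error.

Algorithm~\ref{alg:sampler} finds $P$ and $\mathbf p$. It visits the components in random order. During the visit to $i$, the \emph{residual} $E$ is the part of $H_i$ that has not been moved into $P$. A \emph{probe} (Step~\ref{st:probe}) runs the power method to look for a direction in which $E$ exceeds $P$. If it finds one, an \emph{update} (Step~\ref{st:update}) transfers a rank-one piece from $E$ to $P$, and the same component is probed again. The feedback thus decides how many queries each component receives.

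The residual is never formed. It is $H_i$ minus a known matrix, and $H_iv=(\nabla f_i(v)-\nabla f_i(0))/n$. Once $\nabla f_i(0)$ is known, each product $Ev$ costs one query.

\begin{algorithm}[t]
\caption{Metric sampler}\label{alg:sampler}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\tau>0$; budget $B\in\mathbb N\cup\{\infty\}$; $\delta\in(0,1)$.
\STATE {\bfseries Initialize:} $P=\tau I$; $R=0$; $s=\lceil3\log_2(2nd/\delta)\rceil$.
\FOR{$i\in[n]$ in uniformly random order}
\STATE $E=H_i$.
\LOOP
\STATE Draw $v_0\sim N(0,P^{-1})$. Let $v=(P^{-1}E)^sv_0$ and $\theta=v^\top Ev/v^\top Pv$, with $\theta=0$ if $v=0$.\label{st:probe}
\STATE Exit the loop if $\theta<1$ or $R=B$.\label{st:test}
\STATE Let $u=Ev/\sqrt{v^\top Ev}$. Set $E\leftarrow E-uu^\top$, $P\leftarrow P+uu^\top$ and $R\leftarrow R+1$.\label{st:update}
\ENDLOOP
\STATE $\ell_i=1+2\theta$.
\ENDFOR
\STATE {\bfseries Output:} $P$, $(\ell_i)_{i\in[n]}$, and $p_i=\ell_i/\sum_j\ell_j$.
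\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{L-Katyusha with the metric sampler}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\mu>0$; $\epsilon\in(0,1)$.
\STATE For $j=0,1,\dots$, run Algorithm~\ref{alg:sampler} afresh with $\tau=4^j\mu$, $B=2^jn$ and $\delta=\epsilon/(2d)$. Stop at the first stage $j=J$ whose output has $\sum_i\ell_i\le3n$.
\STATE Run L-Katyusha (Lemma~\ref{lem:kat}) on the functions $y\mapsto f_i(P^{-1/2}y)$, with distribution $\mathbf p$, smoothness constants $n\ell_i$, strong convexity constant $1/(1+4^J)$ and accuracy $\epsilon/2$. Let $\hat y$ be its output.
\STATE {\bfseries Output:} whichever of $P^{-1/2}\hat y$ and $0$ has the smaller value of $F$.
\end{algorithmic}
\end{algorithm}

A small $\tau$ makes the sampler expensive, while a large $\tau$ slows down L-Katyusha. Algorithm~\ref{alg:main} balances the two by doubling the budget. Its last step takes $2n$ queries, since $F(x)=\frac12\langle\nabla F(x)+\nabla F(0),x\rangle$.

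\section{Convergence analysis}\label{sec:analysis}
Two assumptions are in force unless we say otherwise.

\begin{assump}[Convexity]\label{as:cvx}
$A_i\succeq0$ for every $i\in[n]$.
\end{assump}

\begin{assump}[Strong convexity]\label{as:sc}
$H\succeq\mu I$ for a known $\mu>0$.
\end{assump}

An algorithm \emph{solves an instance to accuracy $\epsilon$} if its output $\hat x$ satisfies
\[
\E[F(\hat x)-F(x^\star)]\le\epsilon\,(F(0)-F(x^\star)).
\]
Its \emph{cost} is its expected number of queries.

\subsection{Upper bound}
The first result describes the sampler.

\begin{theorem}\label{thm:sampler}
Algorithm~\ref{alg:sampler} makes at most $n+(s+1)(n+R)$ queries, where $R\le nd$ is its number of updates. It has the following properties.
\begin{enumerate}
\item[(a)] We always have $\tau I\preceq P\preceq H+\tau I$ and $\ell_i\le1+2L_i/(n\tau)$.
\item[(b)] With probability at least $1-\delta$, we have $H_i\preceq\ell_iP$ for every $i$.
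\item[(c)] If $B=\infty$, then $\ell_i<3$ for every $i$. Moreover, for every $k\in\{0,\dots,d\}$ with $\lambda_{k+1}\le\tau/3$,
\[
\E[R]\le10k(1+\log n)+1.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:sampler}. Each update at least doubles $\det P$, which quickly gives $R=O(k\log(2+\lambda_1/\tau))$. The random order allows us to replace this logarithm by $1+\log n$. To do so, we compare $\det P$ with the determinant of the exact partial sum of the components. Very large eigenvalues enter both determinants and cancel.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:main} solves every instance to accuracy $\epsilon$ at cost
\[
O\big(Q(\bar L,\lambda)\,\log(2n)\,\log(2nd/\epsilon)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{pf:upper}. Choosing $k=d$ in~\eqref{eq:Q} gives the cost $\tilde O(n+d)$, which depends on neither $\mu$ nor $\bar L$. The term $d$ need only be paid once. A single run of Algorithm~\ref{alg:sampler} with $\tau=\mu$ and $B=\infty$ costs $O((n+d\log(2n))\log(2nd/\delta))$ and achieves~\eqref{eq:goal} with probability $1-\delta$. After that, L-Katyusha needs $O(n\log(1/\epsilon))$ queries for any choice of the vectors $b_i$.

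Decaying spectra benefit in high dimension as well. Suppose that $\lambda_j\le\mu+j^{-\alpha}$ with $\alpha>0$ and $\mu\le1$. The bound for CG is then $\tilde O(n\mu^{-1/(2+\alpha)})$, whereas Theorem~\ref{thm:upper} gives $\tilde O(n+n^{2/(2+\alpha)}\mu^{-1/(2+\alpha)})$. The comparison can be summarized as follows.

\textit{CG spends a full pass over the components on each outlying eigenvalue. With adaptive sampling, each one costs only polylogarithmically many component gradients.}

\subsection{Lower bound}
Fix $n$, $d$ and $\mu$, together with numbers $L\ge\mu$ and $\Lambda_1\ge\dots\ge\Lambda_d\ge\mu$. Put $\Lambda_{d+1}=0$. Let $\mathcal C(L,\Lambda)$ be the class of instances with $\bar L\le L$ and $\lambda_j\le\Lambda_j$ for all $j$. Let $\epsilon_0=10^{-7}$. We have not optimized the constants.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Every randomized algorithm that solves all instances of $\mathcal C(L,\Lambda)$ to accuracy $\epsilon_0$ has cost at least $c\,Q(L,\Lambda)$ on one of them.
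\end{theorem}

The proof is in Appendix~\ref{pf:lower}. It places no condition on the dimension and no span restriction on the algorithm. Since $Q$ is monotone in its arguments, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the minimax cost of every class $\mathcal C(L,\Lambda)$, for every $\epsilon\le\epsilon_0$, within a factor $O(\log(2n)\log(2nd/\epsilon))$.

\subsection{Benefits of adaptive sampling}
Call an algorithm \emph{index-oblivious} if it draws its sequence of indices before making any query. The sequence may depend on $L_1,\dots,L_n$. The query points, the stopping time and the output may depend on the answers in any way. This class contains CG, and it contains every method that mixes scheduled full passes with samples from $\mathbf p^{IS}$ or any other fixed distribution.

\begin{theorem}\label{thm:sep}
Let $d\ge3$.
\begin{enumerate}
\item[(a)] Every index-oblivious algorithm that solves all instances to accuracy $\epsilon_0$ has cost at least $n(d-1)/64$ on some instance with $L_1=\dots=L_n$.
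\item[(b)] If Assumption~\ref{as:cvx} is dropped, every algorithm that solves all instances to accuracy $\epsilon_0$ has cost at least $nd/16$ on one of them.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:sep}. \citet{Zhao2023} showed that adaptive sampling can outperform $\mathbf p^{IS}$ on favorable data. Part (a) and Theorem~\ref{thm:upper} give a worst-case separation, by a factor of $\min\{n,d\}$ up to logarithms, from all fixed sampling schemes at once. Part (b) shows that convexity of the average alone is not enough.

\section{Extensions}\label{sec:ext}
A matrix that satisfies~\eqref{eq:goal} is a crude model of $H$. It can be refined by treating $P$ as a control variate and applying importance sampling to the residuals.

\begin{theorem}\label{thm:hess}
For $\xi,\delta\in(0,1)$, there is an algorithm of cost $O((n+d\xi^{-2})\log^5(2nd/\delta))$ that outputs a matrix $P$ satisfying $(1-\xi)H\preceq P\preceq(1+\xi)H$ with probability at least $1-\delta$.
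\end{theorem}

The proof is in Appendix~\ref{pf:hess}. Thus $\tilde O(n+d)$ products with the individual summands determine a sum of positive semidefinite matrices up to a constant spectral factor.

The next result leaves the quadratic setting.

\begin{corollary}\label{cor:sc}
Let $f_1,\dots,f_n$ be convex and twice differentiable on $\R^d$. Suppose that $F$ is standard self-concordant and that $\nabla^2F\succeq\mu I$ for a known $\mu>0$. There is a method that, started at $x^0$, reaches a point with $F(x)-F(x^\star)\le\epsilon\le1/2$ after an expected
\[
O\big((n+d)\log^2(2nd)\,[F(x^0)-F(x^\star)+\log(1/\epsilon)]\big)
\]
component gradients and component Hessian-vector products.
\end{corollary}

The proof is in Appendix~\ref{pf:sc}. The corresponding condition-free bound for Newton's method with CG has $nd$ in place of $(n+d)\log^2(2nd)$.

\section{Conclusion and future directions}\label{sec:concl}
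We have determined the gradient complexity of convex quadratic finite sums, up to logarithmic factors, in every dimension and for every bound on the spectrum. The algorithm lets the observed gradient differences decide which components to query, and Theorem~\ref{thm:sep} shows that this freedom is necessary.

Several questions remain. Our lower bound is proved at constant accuracy, so it does not identify the exact dependence on $\log(1/\epsilon)$. We also do not know which of the factors $\log n$ and $\log d$ are needed. The analysis counts queries in exact arithmetic, and the method stores a $d\times d$ matrix. We have not studied its numerical behavior, and it would be useful to know what can be achieved with less memory.

\begin{thebibliography}{99}
\small
\bibitem[Allen-Zhu(2017)]{AllenZhu2017} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{Journal of Machine Learning Research}, 18, 2017.
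\bibitem[Arjevani \& Shamir(2016)]{Arjevani2016} Y. Arjevani and O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. In \emph{NeurIPS}, 2016.
\bibitem[Axelsson \& Lindskog(1986)]{Axelsson1986} O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numerische Mathematik}, 48, 1986.
\bibitem[Boyd \& Vandenberghe(2004)]{Boyd2004} S. Boyd and L. Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.
\bibitem[Braverman et~al.(2020)]{Braverman2020} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.
\bibitem[Cohen et~al.(2015)]{Cohen2015} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.
\bibitem[Cohen et~al.(2016)]{Cohen2016} M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In \emph{APPROX/RANDOM}, 2016.
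\bibitem[Davidson \& Szarek(2001)]{Davidson2001} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1, 2001.
\bibitem[Dong et~al.(2022)]{Dong2022} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.
\bibitem[Frangella et~al.(2024)]{Frangella2024} Z. Frangella, P. Rathore, S. Zhao, and M. Udell. PROMISE: Preconditioned stochastic optimization methods by incorporating scalable curvature estimates. \emph{Journal of Machine Learning Research}, 25, 2024.
\bibitem[Gonen et~al.(2016)]{Gonen2016} A. Gonen, F. Orabona, and S. Shalev-Shwartz. Solving ridge regression using sketched preconditioned SVRG. In \emph{ICML}, 2016.
\bibitem[Kovalev et~al.(2020)]{Kovalev2020} D. Kovalev, S. Horv\'ath, and P. Richt\'arik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In \emph{ALT}, 2020.
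\bibitem[Kuczy\'nski \& Wo\'zniakowski(1992)]{Kuczynski1992} J. Kuczy\'nski and H. Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM Journal on Matrix Analysis and Applications}, 13, 1992.
\bibitem[Mokhtari et~al.(2018)]{Mokhtari2018} A. Mokhtari, M. Eisen, and A. Ribeiro. IQN: An incremental quasi-Newton method with local superlinear convergence rate. \emph{SIAM Journal on Optimization}, 28, 2018.
\bibitem[Muirhead(1982)]{Muirhead1982} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem[Qian et~al.(2021)]{Qian2021} X. Qian, Z. Qu, and P. Richt\'arik. L-SVRG and L-Katyusha with arbitrary sampling. \emph{Journal of Machine Learning Research}, 22, 2021.
\bibitem[Rodomanov \& Nesterov(2021)]{Rodomanov2021} A. Rodomanov and Y. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. \emph{SIAM Journal on Optimization}, 31, 2021.
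\bibitem[Tropp(2012)]{Tropp2012} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.
\bibitem[Woodworth \& Srebro(2016)]{Woodworth2016} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
\bibitem[Xu et~al.(2016)]{Xu2016} P. Xu, J. Yang, F. Roosta-Khorasani, C. R\'e, and M. W. Mahoney. Sub-sampled Newton methods with non-uniform sampling. In \emph{NeurIPS}, 2016.
\bibitem[Zhao et~al.(2023)]{Zhao2023} B. Zhao, B. Lyu, and M. Kolar. L-SVRG and L-Katyusha with adaptive sampling. \emph{Transactions on Machine Learning Research}, 2023. arXiv:2201.13387.
\end{thebibliography}

\appendix

\section{Proof of Main Theorems}

\subsection{Proof of Theorem~\ref{thm:sampler}}\label{pf:sampler}
By Lemma~\ref{lem:update}, the residual stays positive semidefinite and loses rank at each update. Each component therefore receives at most $d$ updates, and $R\le nd$. There are $n+R$ probes. Each uses $s+1$ products with $E$, and the update reuses the last of them. Adding the $n$ queries at the origin gives the query count.

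Call a probe \emph{accurate} if $\theta\ge\frac12\lambda_{\max}(P^{-1}E)$, and let $\mathcal G$ be the event that all probes are accurate. By Lemma~\ref{lem:probe},
\begin{equation}\label{eq:good}
\Pb(\mathcal G^c)\le2nd\cdot2^{-s}\sqrt d\le\delta/(nd).
\end{equation}

Let $E_i$ be the final residual of component $i$. Then $0\preceq E_i\preceq H_i$, and the output is $P=\tau I+\sum_i(H_i-E_i)$. Every probe of component $i$ has $\theta\le\lambda_{\max}(H_i)/\tau=L_i/(n\tau)$. This proves (a).

When the visit to $i$ ends, we have $H_i-E_i\preceq P$. On $\mathcal G$ we also have $E_i\preceq2\theta P$. Hence $H_i\preceq\ell_iP$ at that time. Since $P$ only increases, (b) follows.

Now let $B=\infty$. Every visit ends with $\theta<1$, so $\ell_i<3$. It remains to bound $R$. Let $G_t$ be the matrix $H_i$ visited at time $t$, and let $P_t$ be the metric after that visit, with $P_0=\tau I$. Define
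\[
S_t=\tau I+G_1+\dots+G_t,\qquad\Gamma_t=\log\det S_t-\log\det P_t.
\]
Then $P_t\preceq S_t$ and $\Gamma_0=0$. The first three steps below take place on $\mathcal G$.

\emph{Step 1: one visit.} Suppose that visit $t$ makes $r_t$ updates, with vectors $u_1,\dots,u_{r_t}$. Its probe values satisfy $\theta_1,\dots,\theta_{r_t}\ge1>\theta_{r_t+1}$. Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $S_{t-1}^{-1}G_t$. We claim that
\begin{equation}\label{eq:interlace}
\theta_j\ge\sigma_j/2\qquad\text{for }j\le\min\{r_t+1,d\}.
\end{equation}
There is a $j$-dimensional subspace on which $x^\top G_tx\ge\sigma_jx^\top S_{t-1}x$. It contains some $x\ne0$ orthogonal to $u_1,\dots,u_{j-1}$. At the time of the $j$-th probe,
\[
x^\top Ex=x^\top G_tx,\qquad x^\top Px=x^\top P_{t-1}x\le x^\top S_{t-1}x.
\]
Thus $\lambda_{\max}(P^{-1}E)\ge\sigma_j$, and accuracy of the probe gives~\eqref{eq:interlace}.

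For $j\le r_t$ we have $\theta_j\ge\max\{1,\sigma_j/2\}$, and therefore
\[
\frac{1+\sigma_j}{1+\theta_j}\le\frac12\min\{1+\sigma_j,4\}.
\]
For $j>r_t$ we have $\sigma_j\le\sigma_{r_t+1}<2$, so $1+\sigma_j=\min\{1+\sigma_j,4\}$. By Lemma~\ref{lem:update},
\begin{equation}\label{eq:visit}
\Gamma_t-\Gamma_{t-1}\le\sum_{j=1}^d\log(1+\sigma_j)-\sum_{j=1}^{r_t}\log(1+\theta_j)\le-r_t\log2+\sum_{j=1}^d\psi(\beta_j).
\end{equation}
Here $\beta_j=\sigma_j/(1+\sigma_j)$ are the eigenvalues of $S_t^{-1}G_t$, and $\psi(\beta)=\min\{-\log(1-\beta),\log4\}$. The function $\psi$ is nondecreasing and $4$-Lipschitz on $[0,1)$.

\emph{Step 2: separating the small eigenvalues of $H$.} Let the columns of $V\in\R^{d\times(d-k)}$ be orthonormal eigenvectors of $H$ for $\lambda_{k+1},\dots,\lambda_d$. If $k=d$, all terms involving $V$ are omitted. Let $\beta'_1\ge\dots\ge\beta'_d$ be the eigenvalues of $(V^\top S_tV)^{-1}V^\top G_tV$, followed by $k$ zeros. The Courant--Fischer theorem gives $\beta_j'\le\beta_j$. Put
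\[
N_t=S_t^{-1}-V(V^\top S_tV)^{-1}V^\top,\qquad\omega_t=\tr(N_tG_t)=\sum_{j=1}^d(\beta_j-\beta_j').
\]
Then
\begin{equation}\label{eq:tail}
\sum_{j=1}^d\psi(\beta_j)\le-\sum_{j=1}^d\log(1-\beta'_j)+4\omega_t=\log\frac{\det(V^\top S_tV)}{\det(V^\top S_{t-1}V)}+4\omega_t.
\end{equation}

\emph{Step 3: summing over visits.} Since $S_n=H+\tau I$, summing~\eqref{eq:visit} and~\eqref{eq:tail} over $t$ gives
\[
\Gamma_n\le-R\log2+\sum_{j>k}\log(1+\lambda_j/\tau)+4\sum_{t=1}^n\omega_t.
\]
On the other hand, $P_n-\tau I$ has rank at most $R$ and satisfies $P_n-\tau I\preceq H$. Hence $\Gamma_n\ge\sum_{j>R}\log(1+\lambda_j/\tau)$. Comparing the two bounds and using $\lambda_{k+1}\le\tau/3$, we find
\[
R\log2\le\sum_{k<j\le R}\log(1+\lambda_j/\tau)+4\sum_t\omega_t\le R\log\frac43+4\sum_t\omega_t.
\]
As $4/\log(3/2)<10$, we conclude that $R\le10\sum_t\omega_t$ on $\mathcal G$.

\emph{Step 4: the random order.} The matrix $S_t^{1/2}N_tS_t^{1/2}$ is an orthogonal projection of rank $k$. Thus $N_t\succeq0$, $\omega_t\ge0$ and $\tr(N_tS_t)=k$. Condition on the unordered set of the first $t$ indices. This fixes $S_t$ and $N_t$, and the $t$-th index is uniform in that set. Consequently,
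\[
\E[\omega_t]=\frac1t\,\E\big[\tr(N_t(S_t-\tau I))\big]\le\frac kt.
\]
Together with~\eqref{eq:good}, this yields $\E[R]\le10k\sum_{t\le n}1/t+nd\,\Pb(\mathcal G^c)\le10k(1+\log n)+1$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}
If $2^j\ge d$, then $B\ge nd$ and the budget prevents no update. In that case every $\ell_i<3$ and stage $j$ is accepted. There are therefore at most $\lceil\log_2d\rceil+1\le d$ stages. By a union bound, the conclusion of Theorem~\ref{thm:sampler}(b) holds in all of them with probability at least $1-\epsilon/2$.

On that event, the output of stage $J$ satisfies
\[
P^{-1/2}A_iP^{-1/2}\preceq n\ell_iI,\qquad P\preceq H+4^J\mu I\preceq(1+4^J)H.
\]
The constants passed to L-Katyusha are then valid, and Lemma~\ref{lem:kat} gives expected relative error at most $\epsilon/2$. Off that event, the final comparison keeps the relative error at most $1$. The algorithm thus has accuracy $\epsilon$.

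Stage $j$ makes $O(2^jn\log(2nd/\epsilon))$ queries. The average of the constants $n\ell_i$ is at most $3n$, so L-Katyusha costs $O(2^Jn\log(2/\epsilon))$. The total cost is $O(\E[2^Jn]\log(2nd/\epsilon))$. We bound $\E[2^Jn]$ in two ways.

First, Theorem~\ref{thm:sampler}(a) gives $\sum_i\ell_i\le n+2\bar L/\tau$. A stage with $4^j\mu\ge\bar L/n$ is therefore always accepted, and $2^Jn\le n+2\sqrt{n\bar L/\mu}$.

Second, fix $k$, and let $j_0$ be the least $j\ge0$ such that
\[
4^j\mu\ge3\lambda_{k+1}\qquad\text{and}\qquad2^jn\ge4\big(10k(1+\log n)+1\big).
\]
For $j\ge j_0$, couple stage $j$ with a run that has the same randomness and $B=\infty$. By Theorem~\ref{thm:sampler}(c) and Markov's inequality, that run makes fewer than $2^jn$ updates with probability at least $3/4$. The two runs then coincide, and the stage is accepted. Since the stages are independent, $\Pb(J\ge j_0+r)\le4^{-r}$. Hence
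\[
\E[2^Jn]\le2^{j_0+1}n=O\big(n+k\log(2n)+n\sqrt{\lambda_{k+1}/\mu}\big).
\]
Taking the best of these bounds gives $\E[2^Jn]=O(Q\log(2n))$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
Suppose that the algorithm has cost at most $T$ on every instance of the class.

We first show that $T\ge n/5$. Choose an index $i_\star$ and a sign $\zeta$ uniformly and independently, and let
\[
f_i(x)=\frac\mu2\|x\|^2+\zeta x_1\mathbf 1\{i=i_\star\}.
\]
These instances belong to the class. Given that $i_\star$ is never queried, the output is independent of $\zeta$, and its expected relative error is at least $1$. So $i_\star$ is queried with probability at least $1-\epsilon_0$. It is found within the first $n/2$ queries with probability at most $1/2$. Thus $T\ge(1/2-\epsilon_0)n/2\ge n/5$.

Now let $\eta=10^{-4}$, $C=101/\eta$ and $K=Q(L,\Lambda)-n$, and put
\[
m=\Big\lfloor\frac{K}{(1+\sqrt C)\,n}\Big\rfloor.
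\]
If $m<2$, then $Q=O(n)$ and we are done. Otherwise $Q=O(nm)$, and it suffices to prove $T>nm/16$.

The definition of $K$ has three consequences. Taking $k=d$ gives $nm\le K\le d$. Taking $k=nm-1$ gives $n\sqrt{\Lambda_{nm}/\mu}\ge K-nm\ge\sqrt C\,nm$. Finally, $\sqrt{nL/\mu}\ge K\ge\sqrt C\,nm$. Therefore
\begin{equation}\label{eq:room}
\Lambda_{nm}\ge Cm^2\mu,\qquad L\ge Cnm^2\mu.
\end{equation}
Split $x$ into blocks $x^{(1)},\dots,x^{(n)}\in\R^m$ and a remainder $x^{(0)}\in\R^{d-nm}$. Let $\phi_1,\dots,\phi_n$ be independent copies of the random quadratic in Lemma~\ref{lem:block}. With $a=\mu m/\eta$, define
\[
f_i(x)=na\,\phi_i(x^{(i)})+\frac\mu2\|x^{(0)}\|^2.
\]
The Hessian of $F$ has $nm$ eigenvalues in $[\mu,Cm^2\mu]$, and the others equal $\mu$. Also $L_i\le Cnm^2\mu$. By~\eqref{eq:room}, every realization belongs to the class.

Suppose that $T\le nm/16$, and let $T_i$ count the queries to $f_i$. At least $n/2$ indices have $\E[T_i]\le m/8$, and hence $\Pb(T_i\le m/4)\ge1/2$. For such an index, regard the other blocks as internal randomness of the algorithm. A query to $f_i$ can be answered with one product with the Hessian of $\phi_i$, so Lemma~\ref{lem:block} applies. Summing over the blocks gives
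\[
\E[F(\hat x)-F(x^\star)]\ge\frac{an\eta}{10},\qquad\E[F(0)-F(x^\star)]\le51an.
\]
Since $\eta/510>\epsilon_0$, this contradicts the accuracy of the algorithm.\qed

\subsection{Proof of Theorem~\ref{thm:sep}}\label{pf:sep}
Let $\phi$ and $M$ be as in Lemma~\ref{lem:block}. In both parts, all components can be multiplied by one deterministic constant so that Assumption~\ref{as:sc} holds. We build a random instance in which $M$ enters a single component. We then show that, with probability at least $1/2$, this component is queried at most $m/4$ times. By Lemma~\ref{lem:block}, the expected error is then at least $\eta/255>\epsilon_0$ times the expected initial gap, which is a contradiction.

(a) Let $m=d-1$, choose $i_\star$ uniformly, and set
\[
f_i(x)=\mathbf 1\{i=i_\star\}\,\phi(x_1,\dots,x_m)+\frac{101m}2x_d^2.
\]
Every $L_i$ equals $101m$, so the index sequence is independent of $i_\star$. Suppose that the cost is at most $nm/64$. With probability at least $3/4$, the algorithm stops within $nm/16$ queries. The expected number of occurrences of $i_\star$ among the first $nm/16$ indices is at most $m/16$. It exceeds $m/4$ with probability at most $1/4$, as required.

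(b) Let $m=d$. Draw $(Z_1,\dots,Z_n)$ from an isotropic centered Gaussian on the space of $n$-tuples of symmetric matrices with sum zero. For $h\in[n]$, let $\Pb_h$ be the law of the instance
\[
A_i=Z_i+\mathbf 1\{i=h\}M,\qquad b_i=e_1/n.
\]
Then $F=\phi/n$. Given $M$, these $n$ laws are Gaussians on a common affine space, and their means are within distance $\sqrt2\|M\|_F$ of each other. Since $M$ is bounded, a large enough variance makes all their total variation distances at most $1/4$.

Suppose that the cost is at most $nm/16$. Under $\Pb_1$, some index $h$ receives at most $m/16$ queries in expectation. It receives more than $m/4$ with probability at most $1/4$ under $\Pb_1$, and hence with probability at most $1/2$ under $\Pb_h$. Now use the instance $\Pb_h$, and regard the $Z_i$ as internal randomness.\qed

\subsection{Proof of Theorem~\ref{thm:hess}}\label{pf:hess}
Set
\[
\tau=\frac{\xi\mu}3,\quad\delta'=\frac{\delta}{3nd},\quad D=\Big\lceil\log_2\frac n{\delta'}\Big\rceil,\quad z=\frac\xi{3D},\quad\gamma=\frac{z^2}{16\log(2dD/\delta')},
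\]
and let $S=H+\tau I$. Run Algorithm~\ref{alg:sampler} with $B=\infty$, keep the residuals $E_i$, and declare all indices active. Then repeat the following round $D$ times.
\begin{enumerate}
\item For each active $i$, resume the inner loop on $E_i$, with the test $\theta<\gamma$ in Step~\ref{st:test}.
\item For each active $i$, toss a fair coin. On heads, replace $E_i$ by $2E_i$. On tails, set $E_i=0$ and make $i$ inactive.
\end{enumerate}
Output $P$. An active residual is a multiple of $H_i$ minus a known matrix, so a product still costs one query. There are at most $nd$ updates and at most $nd+n(D+1)$ probes. By Lemma~\ref{lem:probe}, some $s=O(\log(2nd/\delta))$ makes all probes accurate except with probability $\delta'$. We use this value of $s$.

Consider $X=P+\sum_iE_i$. It equals $S$ before the first round, and updates do not change it. The coin tosses add $\sum_i\zeta_iE_i$ to it, where the $\zeta_i$ are independent signs. Suppose that the probes so far are accurate and that $X\preceq2S$ before the tosses. Then $E_i\preceq2\gamma P\preceq4\gamma S$. The matrices $Y_i=S^{-1/2}E_iS^{-1/2}$ therefore satisfy $\sum_iY_i^2\preceq4\gamma\sum_iY_i\preceq8\gamma I$. The matrix Rademacher inequality \citep[Theorem~4.1]{Tropp2012} states that
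\[
\Pb\Big(\Big\|\sum_i\zeta_iY_i\Big\|\ge z\Big)\le2d\exp\Big(-\frac{z^2}{2\|\sum_iY_i^2\|}\Big),
\]
and here the right side is at most $\delta'/D$. Some index remains active after the last round with probability at most $n2^{-D}\le\delta'$.

By induction over the rounds, outside an event of probability $3\delta'\le\delta$ we have $(1-\xi/3)S\preceq X\preceq(1+\xi/3)S$ throughout, and $P=X$ at the end. Since $H\preceq S\preceq(1+\xi/3)H$, the output has the required accuracy.

Outside the same event, $P\succeq S/(3n)$ before the first round, because each $E_i\preceq2P$ at that time. At the end, $P\preceq2S$. Each update in between multiplies $\det P$ by at least $1+\gamma$, so the rounds make at most $d\log(6n)/\log(1+\gamma)$ updates. The exceptional event adds at most $3\delta'nd\le1$ to the expected count. The initial run makes $O(d\log(2n))$ updates in expectation by Theorem~\ref{thm:sampler}(c). Adding the $n(D+1)$ probes that end a loop, and multiplying by $s+1$, gives the stated cost.\qed

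\subsection{Proof of Corollary~\ref{cor:sc}}\label{pf:sc}
At the current point $x$, the Newton model $q(h)=\langle\nabla F(x),h\rangle+\frac12\|h\|^2_{\nabla^2F(x)}$ is an instance of~\eqref{eq:obj}. Its minimum is $-\nu^2/2$, where $\nu$ is the Newton decrement. Apply Theorem~\ref{thm:upper} with accuracy $1/4$, at cost $O((n+d)\log^2(2nd))$. With probability at least $1/2$, the output satisfies $q(h)\le-\nu^2/4$. In that case
\[
a:=-\langle\nabla F(x),h\rangle/\|h\|_{\nabla^2F(x)}\ge\nu/\sqrt2,
\]
because $-a^2/2=\min_tq(th)\le q(h)$.

We always have $q(h)\le0$. If $h\ne0$, move along $h$ by a step of length $a/(1+a)$ in the norm $\|\cdot\|_{\nabla^2F(x)}$. We use two standard facts about self-concordant functions \citep[Section~9.6]{Boyd2004}. This step decreases $F$ by at least $a-\log(1+a)\ge0$. Moreover, $F(x)-F(x^\star)\le\nu^2$ whenever $\nu\le0.68$.

Thus $F$ never increases, and with probability at least $1/2$ a step decreases it by $\Omega(\min\{1,F(x)-F(x^\star)\})$. The target is reached after $O(F(x^0)-F(x^\star)+\log(1/\epsilon))$ such steps.\qed

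\section{Useful Lemmas}
This appendix collects the auxiliary results used above. We twice use the following elementary bound. If $z$ is uniform on the unit sphere of $\R^d$, then
\begin{equation}\label{eq:sphere}
\Pb(|z_1|\le t)\le t\sqrt d\qquad\text{for all }t\ge0.
\end{equation}
For $d\ge3$ this holds because the density of $z_1$ is at most $\sqrt{d/(2\pi)}$. For $d\le2$ it is immediate.

\begin{lemma}\label{lem:kat}
Let $g_1,\dots,g_n$ be convex, let $g_i$ be $\hat L_i$-smooth, and let their average be $\hat\mu$-strongly convex. Suppose that these constants are given, and put $\hat L=\frac1n\sum_i\hat L_i$. For $\epsilon\le1/2$, L-Katyusha with $p_i\propto\hat L_i$ reduces the expected optimality gap to $\epsilon$ times its initial value at cost $O((n+\sqrt{n\hat L/\hat\mu})\log(1/\epsilon))$. The cost is determined by the given constants.
\end{lemma}
\begin{proof}
This is due to \citet{Qian2021}. It is also the case $\mathbf p^t=\mathbf p^{IS}$ of Theorem~3 in \citet{Zhao2023}.
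\end{proof}

\begin{lemma}\label{lem:update}
Let $E\succeq0$, $P\succ0$ and $\theta=v^\top Ev/v^\top Pv>0$, and let $u=Ev/\sqrt{v^\top Ev}$. Then $E-uu^\top$ is positive semidefinite and has smaller rank than $E$. Moreover, $\det(P+uu^\top)\ge(1+\theta)\det P$.
\end{lemma}
\begin{proof}
The Cauchy--Schwarz inequality gives $(x^\top u)^2\le x^\top Ex$ for all $x$. The kernel of $E-uu^\top$ contains $\ker E$ and the vector $v\notin\ker E$. Finally, $\det(P+uu^\top)=(1+u^\top P^{-1}u)\det P$, and $u^\top P^{-1}u\ge(u^\top v)^2/v^\top Pv=\theta$.
\end{proof}

\begin{lemma}\label{lem:probe}
Conditionally on the past, a probe satisfies $\theta\ge\frac12\lambda_{\max}(P^{-1}E)$ with probability at least $1-2^{-s}\sqrt d$.
\end{lemma}
\begin{proof}
This is the usual analysis of the power method \citep{Kuczynski1992}. Let $\nu_1\ge\dots\ge\nu_d\ge0$ be the eigenvalues of $P^{-1/2}EP^{-1/2}$. We may assume that $\nu_1>0$. Then $\theta=\sum_j\nu_j^{2s+1}g_j^2/\sum_j\nu_j^{2s}g_j^2$ for a standard Gaussian vector $g$, and
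\[
\sum_j\nu_j^{2s}\Big(\nu_j-\frac{\nu_1}2\Big)g_j^2\ge\frac{\nu_1^{2s+1}}2\big(g_1^2-4^{-s}\|g\|^2\big).
\]
By~\eqref{eq:sphere}, the right side is negative with probability at most $2^{-s}\sqrt d$.
\end{proof}

Let $\mathcal W_m$ be the law of $W=GG^\top$, where $G$ is an $m\times(m+1)$ standard Gaussian matrix. This law is orthogonally invariant. With $m+1$ degrees of freedom, the Wishart density on symmetric matrices is proportional to $e^{-\tr W/2}\,\mathbf 1\{W\succ0\}$ \citep[Theorem~3.2.1]{Muirhead1982}. Part (b) of the next lemma is the analogue of a lemma of \citet{Braverman2020} for square $G$.

\begin{lemma}\label{lem:wishart}
Let $W\sim\mathcal W_m$ and $t>0$.
\begin{enumerate}
\item[(a)] $\Pb(\lambda_{\min}(W)>t)=e^{-mt/2}$.
\item[(b)] Suppose that an algorithm adaptively chooses $q<m$ orthonormal vectors and observes their products with $W$. Let $U$ be an orthonormal basis of their orthogonal complement, chosen as a function of the transcript. Then $\widetilde W=(U^\top W^{-1}U)^{-1}$ has law $\mathcal W_{m-q}$ and is independent of the transcript. Also $\lambda_{\min}(W)\le\lambda_{\min}(\widetilde W)$.
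\item[(c)] $\Pb(e_1^\top W^{-1}e_1>t)\le1/(2t)$.
\item[(d)] $\E[e_1^\top(W+tI)^{-1}e_1]\le(mt)^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Translate the density by $tI$.

(b) Condition on the internal randomness, which we count as part of the transcript. By invariance, we may assume that the first vector is $e_1$. Write
\[
W=\begin{pmatrix}\alpha&c^\top\\c&W_{22}\end{pmatrix},\qquad W'=W_{22}-cc^\top/\alpha.
\]
The first answer is $(\alpha,c)$. Given that answer, $W'$ has density proportional to $e^{-\tr W'/2}\mathbf 1\{W'\succ0\}$, so its law is $\mathcal W_{m-1}$. The later vectors are orthogonal to $e_1$, and observing their products with $W$ is equivalent to observing their products with $W'$. Since $(W')^{-1}$ is the lower right block of $W^{-1}$, induction on $q$ proves the first claim. The second follows from $\|U^\top W^{-1}U\|\le\|W^{-1}\|$.

(c) Apply (b) to the vectors $e_2,\dots,e_m$. It shows that $1/(e_1^\top W^{-1}e_1)\sim\mathcal W_1$. By (a), the probability in question is $1-e^{-1/(2t)}$.

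(d) Let $K=(W+tI)^{-1}$. Gaussian integration by parts in the entries of $G$ gives
\[
\E\tr(KW)=\E\sum_{a,j}\frac{\partial(KG)_{aj}}{\partial G_{aj}}=\E\big[(m+1)\tr K-\tr K\cdot\tr(KW)-\tr(K^2W)\big].
\]
Substituting $KW=I-tK$, we obtain $m-t\,\E\tr K=t\,\E[(\tr K)^2+\tr(K^2)]$. Hence $\E\tr K\le\sqrt{m/t}$. By invariance, $\E[e_1^\top Ke_1]=\E\tr K/m$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $m\ge2$, $\eta=10^{-4}$ and $W\sim\mathcal W_m$. Put $M=W+(\eta/m)I$ if $\|W\|\le100m$, and $M=100mI$ otherwise. Let $\phi(x)=\frac12x^\top Mx-e_1^\top x$. Then
\[
(\eta/m)I\preceq M\preceq101mI\qquad\text{and}\qquad\E[\phi(0)-\min\phi]\le51.
\]
Suppose that a randomized algorithm accesses $M$ through matrix-vector products, and that with probability at least $1/2$ it uses at most $m/4$ of them. Then its output satisfies $\E[\phi(\hat x)-\min\phi]\ge\eta/5$.
\end{lemma}
\begin{proof}
The bounds on $M$ are clear. We have $\phi(0)-\min\phi=\frac12e_1^\top M^{-1}e_1$. By Lemma~\ref{lem:wishart}(d), its mean is at most $\frac12\eta^{-1/2}+1=51$.

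The Gaussian bound $\Pb(\|G\|>\sqrt m+\sqrt{m+1}+t)\le e^{-t^2/2}$ \citep{Davidson2001}, with $t=7\sqrt m$, gives $\Pb(\|W\|>100m)\le e^{-48}$. Consider an idealized run with the matrix $M'=W+(\eta/m)I$ and the corresponding quadratic $\phi'$. It agrees with the actual run outside this event.

Interrupt the idealized run if it asks for more than $m/4$ products. If it halts before that, make one more product at its output $\hat x$. By orthonormalizing and adding dummy products, we may assume that exactly $q=\lfloor m/2\rfloor$ orthonormal vectors are multiplied by $W$.

Let $\mathcal A$ be the event that the run halts without interruption and that $-2\phi'(\hat x)\le4$. This event is determined by the transcript. Since $-2\phi'(\hat x)\le e_1^\top W^{-1}e_1$, Lemma~\ref{lem:wishart}(c) gives
\[
\Pb(\mathcal A)\ge\frac12-e^{-48}-\frac18\ge\frac13.
\]
Let $\mathcal B$ be the event $\lambda_{\min}(\widetilde W)\le\eta/m$. By Lemma~\ref{lem:wishart}(a) and (b), it is independent of $\mathcal A$, it has probability at least $1-e^{-\eta/4}\ge\eta/5$, and it implies $\lambda_{\min}(W)\le\eta/m$.

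Let $z$ be a unit eigenvector for $\lambda_{\min}(W)$, with a random sign. By orthogonal invariance, $z$ is uniform on the sphere and independent of the eigenvalues. Lemma~\ref{lem:wishart}(a) and~\eqref{eq:sphere} give
\[
\Pb\Big(\lambda_{\min}(W)\le\frac\eta m,\ |z_1|\le\frac1{15\sqrt m}\Big)\le\frac\eta2\cdot\frac1{15}.
\]
Hence, with probability at least $\eta/15-\eta/30-e^{-48}\ge\eta/40$, the two runs agree, both $\mathcal A$ and $\mathcal B$ hold, and $|z_1|>1/(15\sqrt m)$. On this event,
\[
-2\min\phi=e_1^\top M^{-1}e_1\ge\frac{z_1^2}{2\eta/m}\ge\frac1{450\eta}>22,
\]
while $-2\phi(\hat x)\le4$. The error is therefore at least $9$ on this event, and it is nonnegative elsewhere. Its expectation is at least $9\eta/40\ge\eta/5$.
\end{proof}

\end{document}
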